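# Bounding the Ambiguity of *Chop* Makes Homogeneous Interval Temporal Logic over Words Elementary

Claude

*Autonomous unpublished manuscript*

**Abstract.** The chop modality, which splits an interval in two, is the most expensive operator of interval temporal logic. Under the homogeneity assumption it behaves like concatenation in generalized regular expressions, and satisfiability is non-elementary by Stockmeyer's theorem. Elementary bounds have been obtained by replacing chop with unary modalities, as in the EXPSPACE-complete logics $\mathsf{ABD}_{hom}$ and $\mathsf{BE}_{hom}$. We show that chop can be kept, provided that the number of ways of chopping an interval is bounded.

We consider Venema's logic $\mathsf{CDT}$ under homogeneity, over finite linear orders and over $\mathbb N$, extended with chop-star, Allen's modalities, and operators for shortest and longest matches. A formula is *$k$-ambiguous* if each of its binary modalities and stars has at most $k$ witnesses on every interval of every model. We prove that satisfiability is EXPSPACE-complete for unambiguous formulas and 2EXPSPACE-complete for $k$-ambiguous ones, for every fixed $k\ge2$. For every fixed $h\ge1$, it is $(h+1)$-EXPSPACE-complete when $k$ is $h$-fold exponential in the size of the formula. Negation and nesting are unrestricted. The upper bounds rest on a rank bound for the truth tables of formulas, viewed as matrices over a finite field.

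## 1 Introduction

Interval temporal logics evaluate formulas on stretches of time instead of instants. The logic $\mathsf{HS}$ [7] has a unary modality for each of Allen's relations. The logic $\mathsf{CDT}$ [19] has three binary modalities, one of which is *chop*: the formula $\alpha\,\mathsf C\,\beta$ holds on an interval that can be split into a part satisfying $\alpha$ followed by a part satisfying $\beta$. Both logics are undecidable in general.

Over finite linear orders and over $\mathbb N$, they become decidable under the *homogeneity assumption*, which makes a proposition letter true on an interval exactly when it is true at each of its points [9, 10]. Models are then words, and chop plays the role of concatenation. Stockmeyer's lower bound therefore applies, and satisfiability with chop is non-elementary [15, 18]. Apart from bounding the nesting of negation, two ways of escaping this bound are relevant here.

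- **Replace chop with unary modalities.** Bozzelli, Montanari, Peron, and Sala proved that the logic $\mathsf{BD}_{hom}$ of prefixes and infixes is PSPACE-complete [3], and that its extension $\mathsf{ABD}_{hom}$ with the relation *meets* is EXPSPACE-complete [2]. They present prefixes and infixes as weak forms of concatenation. Della Monica, Montanari, Puppis, and Sala [4] then placed the logic $\mathsf{BE}_{hom}$ of prefixes and suffixes in EXPSPACE, matching the lower bound of [1].

- **Let a letter choose the chop point.** Lodaya, Pandya, and Shah [8] allow a chop only at the first or last occurrence of a letter. The resulting logic has low complexity, but it defines only the languages of two-variable first-order logic with order [8, 12].

The two approaches share a feature. A prefix satisfying $\alpha$ exists if and only if a shortest one does, so the prefix modality is also a chop with at most one chop point. This suggests measuring a chop by its *ambiguity*, that is, by the number of points at which it succeeds on a given interval.

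We show that ambiguity governs the complexity of chop. We work in a logic $\mathsf{CDT}^*_{hom}$ that contains $\mathsf{CDT}$, Moszkowski's chop-star [10], and operators selecting shortest and longest matches. Over finite linear orders and over $\mathbb N$, we prove two results.

(i) Satisfiability of a $k$-ambiguous formula $\varphi$ is decidable in space $2^{O(|\varphi|\,k^{\delta+1})}$, where $\delta$ is the nesting depth of binary modalities and stars. Whether $\varphi$ is $k$-ambiguous is decidable in the same space.

(ii) There are matching lower bounds, which use only chop and shortest matches and give the following classification.

| Bound on the ambiguity | Satisfiability |
|---|---|
| $1$ | EXPSPACE-complete |
| any fixed $k\ge2$, or $k$ given in binary | 2EXPSPACE-complete |
| $h$-fold exponential in the formula size, for fixed $h\ge1$ | $(h+1)$-EXPSPACE-complete |
| finite, but not given | non-elementary |

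Allen's modalities can be expressed without ambiguity, so the first row covers $\mathsf{ABD}_{hom}$, $\mathsf{BE}_{hom}$, and all of $\mathsf{HS}_{hom}$ over these orders. It also covers sequential composition and iteration at the first match of any formula of the same class, nested freely under negation.

Counting is a classical way of exploiting bounded ambiguity in automata and regular expressions [16, 17]. Applied directly, it would represent a formula by a single weighted automaton over a field. Such an automaton cannot be small here. If it is non-zero, then it is non-zero on a word shorter than its dimension, whereas an unambiguous formula may have only doubly exponentially long models.

We therefore fix the model first, and view the truth table of each subformula as a triangular matrix. We prove that the off-diagonal blocks of this matrix have small rank. The decision procedure guesses a compact representation of all the matrices, one time point at a time, and verifies polynomial identities between them.

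Several ingredients come from elsewhere. Matrices with off-diagonal blocks of small rank are called *quasiseparable* in numerical linear algebra, where their closure properties and sequential representations are well known [5, 13]. Our identity test is that of Raz and Shpilka [14] for algebraic branching programs [11]. The closest precedent in interval logic is the combinatorial bound of [4] on overlapping prefix-minimal intervals, of which Lemma 2 below is a linear-algebraic counterpart. The lower bounds use Stockmeyer's nested counters [18], arranged so as to control ambiguity.

Section 2 defines the logic and states the main theorem. Section 3 proves the lower bounds. Section 4 introduces compass matrices and bounds their rank. Section 5 gives the decision procedure, and Section 6 concludes.

## 2 The logic $\mathsf{CDT}^*_{hom}$

Formulas over a set $\mathrm{Prop}$ of proposition letters are given by

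$$
\begin{aligned}
\varphi::={}& p\mid\pi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\varphi\,\mathsf C\,\varphi\mid\varphi\,\mathsf D\,\varphi\mid\varphi\,\mathsf T\,\varphi\mid\varphi^*\\
&\mid\mathrm{min}_B\,\varphi\mid\mathrm{max}_B\,\varphi\mid\mathrm{min}_E\,\varphi\mid\mathrm{max}_E\,\varphi\mid\langle\bar B\rangle\varphi .
\end{aligned}
$$

The constant $\top$ and the other Boolean connectives are abbreviations. We call $\mathsf C,\mathsf D,\mathsf T$, and $^*$ the *chop operators*, and a formula headed by one of them a *chop formula*. The four operators $\mathrm{min}$ and $\mathrm{max}$ are the *selectors*. We write $|\varphi|$ for the number of nodes in the parse tree of $\varphi$, and $\delta(\varphi)$ for the nesting depth of its chop operators.

A homogeneous model is determined by the labels of its points. We identify it with a word $w=w_0w_1\cdots$ over $2^{\mathrm{Prop}}$, whose domain is $\{0,\dots,N\}$ (a *finite* model) or $\mathbb N$ (an *infinite* model). An interval is a pair $[x,y]$ of points with $x\le y$. The Boolean connectives have their usual meaning, and on $[x,y]$:

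- $p$ holds iff $p\in w_z$ for all $x\le z\le y$, and $\pi$ holds iff $x=y$;
- $\alpha\,\mathsf C\,\beta$ holds iff, for some $z$ with $x\le z\le y$, $\alpha$ holds on $[x,z]$ and $\beta$ on $[z,y]$;
- $\alpha\,\mathsf D\,\beta$ holds iff, for some $z\le x$, $\alpha$ holds on $[z,x]$ and $\beta$ on $[z,y]$;
- $\alpha\,\mathsf T\,\beta$ holds iff, for some $z\ge y$, $\alpha$ holds on $[y,z]$ and $\beta$ on $[x,z]$;
- $\alpha^*$ holds iff there is a sequence $x=z_0<\dots<z_m=y$, with $m\ge0$, such that $\alpha$ holds on every $[z_i,z_{i+1}]$;
- $\mathrm{min}_B\,\alpha$ (resp., $\mathrm{max}_B\,\alpha$) holds iff $[x,y]$ is the shortest (resp., longest) interval that begins at $x$ and satisfies $\alpha$;
- $\mathrm{min}_E\,\alpha$ (resp., $\mathrm{max}_E\,\alpha$) holds iff $[x,y]$ is the shortest (resp., longest) interval that ends at $y$ and satisfies $\alpha$;
- $\langle\bar B\rangle\alpha$ holds iff $\alpha$ holds on $[x,z]$ for some $z>y$.

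A finite model *satisfies* $\varphi$ if $\varphi$ holds on $[0,N]$. An infinite model satisfies $\varphi$ if $\varphi$ holds on $[0,0]$.

**Definition 1.** A *witness* of a chop formula on an interval is a point $z$, or a sequence $z_0,\dots,z_m$, as in the clauses above. The *ambiguity* $\mathrm{amb}(\varphi,w)$ is the supremum of the number of witnesses, over all chop subformulas of $\varphi$ and all intervals of $w$. The formula $\varphi$ is *$k$-ambiguous* over a class of models if $\mathrm{amb}(\varphi,w)\le k$ for every $w$ in the class. It is *unambiguous* if it is $1$-ambiguous.

Unambiguity is often visible from the syntax. Call $\alpha$ *$B$-functional* (resp., *$E$-functional*) if it never holds on two distinct intervals with the same left (resp., right) endpoint. The formulas $\pi$, $\mathrm{min}_B\,\alpha$, $\mathrm{max}_B\,\alpha$, and their conjunctions with arbitrary formulas are $B$-functional, and symmetrically for $E$. There is at most one witness

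- for $\alpha\,\mathsf C\,\beta$, if $\alpha$ is $B$-functional or $\beta$ is $E$-functional;
- for $\alpha\,\mathsf D\,\beta$, if one operand is $E$-functional;
- for $\alpha\,\mathsf T\,\beta$, if one operand is $B$-functional;
- for $\alpha^*$, if $\alpha$ is functional in either sense.

In particular, the following definitions of Allen's modalities introduce no ambiguity:

$$
\begin{gathered}
\langle B\rangle\alpha=(\mathrm{min}_B\,\alpha)\,\mathsf C\,\neg\pi,\qquad
\langle E\rangle\alpha=\neg\pi\,\mathsf C\,(\mathrm{min}_E\,\alpha),\qquad
\langle\bar E\rangle\alpha=\neg\pi\,\mathsf D\,(\mathrm{max}_E\,\alpha),\\
\langle A\rangle\alpha=(\mathrm{min}_B\,\alpha)\,\mathsf T\,\top,\qquad
\langle\bar A\rangle\alpha=(\mathrm{min}_E\,\alpha)\,\mathsf D\,\top .
\end{gathered}
$$

On finite models, $\langle\bar B\rangle\alpha$ is equivalent to $\neg\pi\,\mathsf T\,(\mathrm{max}_B\,\alpha)$. We take it as primitive because a longest match need not exist over $\mathbb N$. The remaining modalities are $\langle D\rangle\alpha=\langle B\rangle\langle E\rangle\alpha$, $\langle L\rangle\alpha=\langle A\rangle(\neg\pi\wedge\langle A\rangle\alpha)$, $\langle O\rangle\alpha=\langle E\rangle(\neg\pi\wedge\langle\bar B\rangle\alpha)$, and their inverses, defined likewise. Hence every $\mathsf{HS}_{hom}$ formula is equivalent to an unambiguous formula of linear size.

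We shall also use the following abbreviations, which again introduce no ambiguity:

$$
\begin{gathered}
\mathit{unit}=\mathrm{min}_B\,\neg\pi,\qquad
\mathit{lft}(\alpha)=(\pi\wedge\alpha)\,\mathsf C\,\top,\qquad
\mathit{rgt}(\alpha)=\top\,\mathsf C\,(\pi\wedge\alpha),\\
\mathit{same}(p)=\mathit{lft}(p)\leftrightarrow\mathit{rgt}(p),\qquad
[G]\alpha=\neg\big(\top\,\mathsf C\,\mathrm{min}_E((\mathrm{min}_B\,\neg\alpha)\,\mathsf C\,\top)\big).
\end{gathered}
$$

The formula $\mathit{unit}$ holds on the intervals $[x,x+1]$, and $\mathit{lft}$ and $\mathit{rgt}$ test the two endpoints. The formula $[G]\alpha$ says that $\alpha$ holds on all sub-intervals, the current one included.

As an example, $\big(\mathrm{min}_B(\neg\pi\wedge\mathit{rgt}(\mathit{tick}))\wedge\alpha\big)^*$ says that the interval consists of clock cycles, each of which satisfies $\alpha$. It is unambiguous whenever $\alpha$ is. The unambiguous formula $(\mathit{unit}\,\mathsf C\,\mathit{unit})^*$ defines a language that is not star-free.

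**Problem 1** (bounded-ambiguity satisfiability). Given $\varphi$ and $k\ge1$, decide whether some model $w$ with $\mathrm{amb}(\varphi,w)\le k$ satisfies $\varphi$.

For a $k$-ambiguous formula, this is ordinary satisfiability. Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$.

**Theorem 1.** *The following statements hold both over finite models and over infinite models.*

1. *Problem 1 is decidable in space $2^{O(|\varphi|\,k^{\delta(\varphi)+1})}$.*
2. *It is EXPSPACE-complete for $k=1$. It is 2EXPSPACE-complete for every fixed $k\ge2$, and for $k$ given in binary. For every fixed $h\ge1$, it is $(h+1)$-EXPSPACE-complete for $k=\exp_h(|\varphi|)$.*
3. *The lower bounds already hold for $k$-ambiguous formulas.*

Section 3 proves the lower bounds, and Sections 4 and 5 prove item 1. The upper bounds in item 2 follow from item 1, because $\delta(\varphi)\le|\varphi|$ and $n\cdot\exp_h(n)^{n+1}\le\exp_h(n^{O(1)})$ for $h\ge1$.

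## 3 Hardness for formulas of bounded ambiguity

Fix $h\ge0$. We reduce from the following corridor tiling problem.

**Problem 2.** An instance is a tuple $\mathcal T=(\Theta,H,V,\tau_{in},\tau_{fin},n)$, where $\Theta$ is a finite set of tiles, $H,V\subseteq\Theta^2$, $\tau_{in},\tau_{fin}\in\Theta$, and $n\ge1$ is written in unary. Decide whether a grid with finitely many rows, each of length $\exp_{h+1}(n)$, can be tiled so that:

1. the first row begins with $\tau_{in}$ and the last row ends with $\tau_{fin}$;
2. consecutive tiles in a row are related by $H$;
3. consecutive tiles in a column are related by $V$.

The standard encoding of space-bounded Turing machines by tilings gives the next result.

**Theorem 2** (see [6]). *Problem 2 is $(h+1)$-EXPSPACE-hard.*

Put $t_j=\exp_j(n)$. We use letters $b_0,\dots,b_{n-1}$ and, for $j\ge1$, letters $s_j$ (start), $d_j$ (digit), and $c_j$ (carry).

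A *$0$-counter* is a single point. Its value is the sum of the numbers $2^i$ such that $b_i$ holds there. For $j\ge1$, a *$j$-counter* is a concatenation of $(j-1)$-counters with values $0,1,\dots,t_j-1$, called its *cells*, such that:

- $s_j$ holds at its first point and at none of its other points;
- $d_j$ and $c_j$ are constant on each cell;
- $c_j$ holds on a cell iff $d_j$ holds on all the earlier cells.

Its value is the sum of the numbers $2^a$ such that $d_j$ holds on the cell with value $a$. All $j$-counters have the same length, and their values range over $0,\dots,t_{j+1}-1$. A *$j$-chain* is a concatenation of one or more $j$-counters whose values are consecutive modulo $t_{j+1}$. For $j\ge1$, a $j$-chain is also a $(j-1)$-chain.

Let $s_0=e_0=\top$, $e_1=\bigwedge_i b_i$, and $e_{j+1}=e_j\wedge c_j\wedge d_j$ for $j\ge1$. By induction on $j$, the only point of a $j$-counter that satisfies $e_j$ is its last one, and this point satisfies $e_{j+1}$ iff the value of the counter is maximal.

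We now define, by induction on $j$, formulas that describe chains and compare counters. For $j=0$, writing $\oplus$ for exclusive or, let

$$
\begin{aligned}
\mathit{chain}_0&=[G]\Big(\mathit{unit}\to\bigwedge_{i<n}\big(\mathit{rgt}(b_i)\leftrightarrow\mathit{lft}(b_i\oplus\textstyle\bigwedge_{m<i}b_m)\big)\Big),\\
\mathit{zero}_0&=\mathit{lft}\big(\textstyle\bigwedge_i\neg b_i\big),\\
\mathit{eq}_0&=\neg\pi\wedge\textstyle\bigwedge_i\mathit{same}(b_i).
\end{aligned}
$$

For every $j\ge0$, let

$$
\mathit{rows}_j=\mathit{chain}_j\wedge\mathit{zero}_j\wedge\mathit{rgt}(e_{j+1}),\qquad
\mathit{next}_j=\mathrm{min}_B\,\mathit{eq}_j .
$$

For $j\ge1$, let

$$
\begin{aligned}
\mathit{in}_j={}&\neg\langle B\rangle\mathit{rgt}(e_j),\\
\mathit{zero}_j={}&\big(\mathrm{min}_B\,\mathit{rgt}(e_j)\wedge[G](\pi\to\neg d_j)\big)\,\mathsf C\,\top,\\
\mathit{chain}_j={}&\mathit{rows}_{j-1}\wedge\mathit{lft}(s_j)\wedge[G]\big(\mathit{unit}\to(\mathit{lft}(e_j)\leftrightarrow\mathit{rgt}(s_j))\big)\\
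&\wedge[G]\big(\mathit{unit}\wedge\mathit{lft}(\neg e_{j-1})\to\mathit{same}(c_j)\wedge\mathit{same}(d_j)\big)\\
&\wedge[G](\pi\wedge s_j\to c_j)\\
&\wedge[G]\big(\mathit{unit}\wedge\mathit{lft}(e_{j-1}\wedge\neg e_j)\to(\mathit{rgt}(c_j)\leftrightarrow\mathit{lft}(c_j\wedge d_j))\big)\\
&\wedge[G]\big(\mathit{next}_{j-1}\to(\mathit{rgt}(d_j)\leftrightarrow\mathit{lft}(d_j\oplus c_j))\big),\\
\mathit{eq}_j={}&\mathit{lft}(s_j)\wedge\mathit{rgt}(e_j)\wedge\neg\mathit{in}_j\wedge\neg\mathit{trim}_j\big(\mathit{eq}_{j-1}\wedge\neg\mathit{same}(d_j)\big).
\end{aligned}
$$

The operator $\mathit{trim}_j$ moves each endpoint to an arbitrary cell of its own $j$-counter. It is the only source of ambiguity. For $j=1$ we move by $n$ binary choices: $\mathit{trim}_1(\theta)=\theta_n$, where $\theta_0=\theta$ and

$$
\theta_{i+1}=\big(\pi\vee\mathrm{min}_B\,\mathit{rgt}(b_i)\big)\ \mathsf C\ \Big(\theta_i\ \mathsf C\ \big(\pi\vee\mathrm{min}_E\,\mathit{lft}(\neg b_i)\big)\Big).
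$$

For $j\ge2$ we move in one step: $\mathit{trim}_j(\theta)=\mathit{fwd}_j\,\mathsf C\,(\theta\,\mathsf C\,\mathit{bwd}_j)$, where

$$
\mathit{fwd}_j=\mathit{in}_j\wedge\big(\pi\vee(\mathit{chain}_{j-1}\,\mathsf C\,\mathit{unit})\big),\qquad
\mathit{bwd}_j=\mathit{in}_j\wedge\big(\pi\vee(\mathit{unit}\,\mathsf C\,\mathit{chain}_{j-1})\big).
$$

Apart from Boolean connectives, these formulas use only $\mathsf C$, $\mathrm{min}_B$, and $\mathrm{min}_E$. Their truth on $[x,y]$ therefore depends only on $w_x\cdots w_y$.

**Lemma 1.** *Let $k_0=1$, $k_1=2$, and $k_j=t_j+1$ for $j\ge2$. For every $j\ge0$, in every model:*

*(a) $\mathit{chain}_j$ holds exactly on the $j$-chains, and $\mathit{rows}_j$ holds exactly on those whose first value is $0$ and whose last value is $t_{j+1}-1$;*

*(b) on a sub-interval $[x,y]$ of a $j$-chain, $\mathit{eq}_j$ holds iff $x$ is the first point of a counter of the chain and $y$ is the last point of a later counter with the same value, and $\mathit{next}_j$ holds iff, moreover, the second counter comes exactly $t_{j+1}$ counters after the first;*

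*(c) $\mathit{rows}_j$ and $\mathit{next}_j$ have ambiguity at most $k_j$.*

*Proof.* The case $j=0$ is immediate. Let $j\ge1$.

(a) The conjunct $\mathit{rows}_{j-1}$ says that the interval is a concatenation of segments, each made of $(j-1)$-counters with values $0,\dots,t_j-1$. Then $e_j$ marks the ends of the segments, and $e_{j-1}$ the ends of their cells. The first four lines of $\mathit{chain}_j$ thus say exactly that every segment is a $j$-counter. By (b) for $j-1$, the formula $\mathit{next}_{j-1}$ links corresponding cells of consecutive segments. Hence the last line says that each value is the successor of the previous one modulo $t_{j+1}$. The claim on $\mathit{rows}_j$ follows.

(b) The first three conjuncts of $\mathit{eq}_j$ say that $x$ begins a $j$-counter $P$ and $y$ ends a later $j$-counter $Q$. We claim that $\mathit{trim}_j(\theta)$ then holds on $[x,y]$ iff $\theta$ holds on some $[x',y']$, where $x'$ begins a cell of $P$ and $y'$ ends a cell of $Q$.

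Let $j=1$. From a point whose value is $0$ modulo $2^{i+1}$, the next point satisfying $b_i$ is $2^i$ steps to the right. From a point whose value is $-1$ modulo $2^{i+1}$, the previous point satisfying $\neg b_i$ is $2^i$ steps to the left. As $i$ goes from $n-1$ down to $0$, each endpoint therefore moves inward by $0$ or $2^i$. In this way the endpoints reach exactly the points of $P$ and of $Q$.

Let $j\ge2$. The conjunct $\mathit{in}_j$ keeps each endpoint in its own counter. By (a) for $j-1$, the other conjunct says that the endpoint moves by a whole number of cells. This proves the claim.

By the claim and (b) for $j-1$, the last conjunct of $\mathit{eq}_j$ says that corresponding cells of $P$ and $Q$ carry the same digit. The statement on $\mathit{next}_j$ follows because values in a chain are consecutive.

(c) Every chop other than those introduced by the operators $\mathit{trim}$ has a $B$-functional left operand or an $E$-functional right operand. In each chop introduced by $\mathit{trim}_1$, the relevant operand is a disjunction of two such formulas, so there are at most two witnesses.

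Now let $j\ge2$, and consider an arbitrary model. If $\mathit{fwd}_j$ holds on $[x,z]$ with $x<z$, then $[x,z-1]$ is a $(j-1)$-chain without a counter of maximal value. If $\mathit{bwd}_j$ holds on $[z,y]$ with $z<y$, then $[z+1,y]$ is a $(j-1)$-chain in which only the last counter may have maximal value. Such chains have at most $t_j$ counters, all of a fixed length. Each of the two chops introduced by $\mathit{trim}_j$ thus has at most $t_j+1$ witnesses. ∎

We encode a tiling row by row, with one $h$-counter per grid position and one proposition letter per tile. For $S\subseteq\Theta^2$, let $\mathit{pair}(S)=\bigvee_{(\tau,\tau')\in S}(\mathit{lft}(\tau)\wedge\mathit{rgt}(\tau'))$. Let $\mathit{Id}$ be the identity on $\Theta$, and define

$$
\begin{aligned}
\varphi_{\mathcal T}={}&\mathit{rows}_h\wedge\mathit{lft}(\tau_{in})\wedge\mathit{rgt}(\tau_{fin})\wedge[G]\Big(\pi\to\bigvee_{\tau}\big(\tau\wedge\textstyle\bigwedge_{\tau'\ne\tau}\neg\tau'\big)\Big)\\
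&\wedge[G]\big(\mathit{unit}\wedge\mathit{lft}(\neg e_h)\to\mathit{pair}(\mathit{Id})\big)\\
&\wedge[G]\big(\mathit{unit}\wedge\mathit{lft}(e_h\wedge\neg e_{h+1})\to\mathit{pair}(H)\big)\wedge[G]\big(\mathit{next}_h\to\mathit{pair}(V)\big).
\end{aligned}
$$

**Theorem 3.** *For fixed $h$, the formula $\varphi_{\mathcal T}$ is computable in polynomial time and is $k_h$-ambiguous. The instance $\mathcal T$ is positive iff $\varphi_{\mathcal T}$ has a finite model, iff $\langle A\rangle\varphi_{\mathcal T}$ has an infinite model.*

*Proof.* Each formula of level $j$ contains at most three formulas of level $j-1$, plus a part of polynomial size. The size is thus polynomial for fixed $h$. The ambiguity bound follows from Lemma 1(c).

By Lemma 1(a), the first two lines say that the word consists of complete rows of $t_{h+1}$ counters, that each counter carries one tile, and that condition 1 of Problem 2 holds. By Lemma 1(b), the last line expresses conditions 2 and 3. Finally, an infinite word satisfies $\langle A\rangle\varphi_{\mathcal T}$ iff one of its finite prefixes satisfies $\varphi_{\mathcal T}$. ∎

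We have $k_0=1$, $k_1=2$, and $k_h\le\exp_h(|\varphi_{\mathcal T}|)$. Theorems 2 and 3 therefore give all the lower bounds of Theorem 1. They also show that satisfiability is non-elementary for the formulas that are $k$-ambiguous for some unspecified $k$.

Notice that $\mathit{rows}_1$ contains no $\mathit{trim}$. It is an unambiguous formula of size $O(n^2)$ that is satisfiable over finite models, but only by words of length at least $2^{2^n}$.

## 4 Compass matrices and their cut rank

The compass structures of [2] represent an interval $[x,y]$ by the grid point $(x,y)$, labelled with the formulas that hold on it. We keep this picture, but split it into one matrix per formula.

Fix $k\ge1$ and a prime $q$ with $k^2<q\le2k^2$, which exists by Bertrand's postulate. Let $F$ be the field with $q$ elements, and let

$$
g(t)=1-\prod_{i=1}^k\Big(1-\frac ti\Big)\in F[t].
$$

This polynomial has degree $k$, and it satisfies $g(0)=0$ and $g(1)=\dots=g(k)=1$.

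Fix a finite or infinite model $w$. The *compass matrix* $M_\psi$ of a formula $\psi$ is the matrix over $F$, indexed by the points of $w$, whose entry $(x,y)$ is $1$ if $x\le y$ and $\psi$ holds on $[x,y]$, and $0$ otherwise. If $\psi$ is a chop formula with finitely many witnesses on each interval, let $K_\psi(x,y)$ be their number on $[x,y]$ modulo $q$, and $0$ for $x>y$. If $\mathrm{amb}(\psi,w)\le k$, then $M_\psi(x,y)=g(K_\psi(x,y))$.

**Definition 2.** For an upper triangular matrix $M$ and a point $c$, the *block* $M^{(c)}$ consists of the entries $(x,y)$ with $x\le c<y$. The *cut rank* $\rho(M)$ is the supremum of the ranks of the blocks.

Each block has finitely many rows, so its rank is well defined over $\mathbb N$ too. We first consider the selectors.

**Lemma 2.** *If $\psi$ is obtained from $\alpha$ by a selector or by $\langle\bar B\rangle$, then $\rho(M_\psi)\le\rho(M_\alpha)$.*

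*Proof.* Non-zero vectors whose first non-zero entries lie at distinct positions are linearly independent. The same is true of last non-zero entries, where we also allow one vector with infinite support. Fix $c$, and let $s$ be the rank of $M_\alpha^{(c)}$.

Let $\psi=\mathrm{min}_B\,\alpha$. If $M^{(c)}_\psi(x,y)=1$, then $y$ is the position of the first non-zero entry in row $x$ of $M^{(c)}_\alpha$. There are at most $s$ such positions, so $M_\psi^{(c)}$ has at most $s$ non-zero columns. For $\mathrm{max}_B$, use last entries. For $\mathrm{min}_E$ and $\mathrm{max}_E$, exchange rows and columns.

Let $\psi=\langle\bar B\rangle\alpha$. Row $x$ of $M_\psi^{(c)}$ is zero if row $x$ of $M_\alpha^{(c)}$ is zero. Otherwise, it is determined by the position of the last non-zero entry of that row, or by the fact that its support is infinite. Hence $M_\psi^{(c)}$ has at most $s$ distinct non-zero rows. ∎

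Counting the witnesses of a chop operator is also cheap.

**Lemma 3.** *Let $\psi$ be a chop formula with finitely many witnesses on each interval. Then $\rho(K_\psi)$ is at most the sum of the cut ranks of the compass matrices of its operands.*

*Proof.* Let $x\le c<y$. For $\psi=\alpha\,\mathsf C\,\beta$,

$$
K_\psi(x,y)=\sum_{z\le c}M_\alpha(x,z)\,M^{(c)}_\beta(z,y)+\sum_{z>c}M^{(c)}_\alpha(x,z)\,M_\beta(z,y).
$$

The rows of the first summand lie in the row space of $M_\beta^{(c)}$. The columns of the second lie in the column space of $M_\alpha^{(c)}$.

For $\psi=\alpha\,\mathsf D\,\beta$, we have $K_\psi(x,y)=\sum_{z\le x}M_\alpha(z,x)M^{(c)}_\beta(z,y)$. The rows of $K_\psi^{(c)}$ thus lie in the row space of $M_\beta^{(c)}$.

For $\psi=\alpha\,\mathsf T\,\beta$, we have $K_\psi(x,y)=\sum_{z\ge y}M^{(c)}_\beta(x,z)M_\alpha(y,z)$, with finitely many non-zero terms. Every linear relation among the rows of $M_\beta^{(c)}$ therefore holds among the rows of $K_\psi^{(c)}$.

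For $\psi=\alpha^*$, each witness on $[x,y]$ has exactly one pair of consecutive points $z,z'$ with $z\le c<z'$. Hence

$$
K_\psi(x,y)=\sum_{z\le c<z'}K_\psi(x,z)\,M^{(c)}_\alpha(z,z')\,K_\psi(z',y),
$$

and $K_\psi^{(c)}$ factors through $M_\alpha^{(c)}$. ∎

**Theorem 4.** *If $\mathrm{amb}(\psi,w)\le k$, then $\rho(M_\psi)+1\le2^{|\psi|\,k^{\delta(\psi)}}$. If $\psi$ is a chop formula, the same bound holds for $K_\psi$.*

*Proof.* Rank is subadditive. It is also submultiplicative for the entrywise product: if the rows of two matrices lie in the spans of vectors $u_i$ and $v_j$, respectively, then the rows of their entrywise product lie in the span of the entrywise products of the $u_i$ with the $v_j$.

We argue by induction on $\psi$, and write $\rho_\psi$ for $\rho(M_\psi)$. We have $\rho_\pi=0$. We also have $\rho_p\le1$, since $M_p(x,y)=M_p(x,c)M_p(c+1,y)$ for $x\le c<y$. Selectors and $\langle\bar B\rangle$ are covered by Lemma 2.

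A block of $M_{\neg\alpha}$ is the all-ones block minus a block of $M_\alpha$, so $\rho_{\neg\alpha}+1\le2(\rho_\alpha+1)$. For conjunction, $\rho_{\alpha\wedge\beta}+1\le\rho_\alpha\rho_\beta+1\le(\rho_\alpha+1)(\rho_\beta+1)$.

Let $\psi$ be a chop formula and $s=\rho(K_\psi)$. By Lemma 3, $s+1$ is at most the product of the numbers $\rho_\alpha+1$ over the operands $\alpha$ of $\psi$. By induction, $s+1\le2^{|\psi|k^{\delta(\psi)-1}}$. Since $M_\psi$ is obtained from $K_\psi$ by applying $g$ entrywise, and $g$ has no constant term,

$$
\rho_\psi+1\le1+s+\dots+s^k\le(s+1)^k\le2^{|\psi|\,k^{\delta(\psi)}}.\qquad∎
$$

## 5 Bounded-ambiguity satisfiability is elementary

This section proves item 1 of Theorem 1, together with a small model property.

**Theorem 5.** *Let $r=2^{|\varphi|\,k^{\delta(\varphi)}}$. Over finite models and over infinite models, Problem 1 is decidable in space $r^{O(k)}$. Over finite models, a positive instance has a model of length at most $2^{r^{O(k)}}$.*

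The proof has four steps. The first three deal with finite models, and the last one with $\mathbb N$.

Let $\mathrm{Cl}(\varphi)$ be the set of subformulas of $\varphi$, completed so that it contains $\mathrm{max}_B\,\alpha$ iff it contains $\langle\bar B\rangle\alpha$. If $\mathrm{amb}(\varphi,w)\le k$, then Theorem 4 bounds by $r$ the cut rank of all the matrices $M_\psi$ and $K_\psi$ with $\psi\in\mathrm{Cl}(\varphi)$.

**Step 1:** A system of equations for the compass matrices.

Fix a finite model $w$. We now treat the matrices $M_\psi$ and $K_\psi$ as unknowns over $F$, and call the matrices of Section 4 their *intended values*. We write $[\theta]$ for the truth value, $0$ or $1$, of a condition $\theta$. All the equations are imposed for $x\le y$, and we omit the arguments of an unknown when they are $(x,y)$.

Atoms and Boolean connectives are described by

$$
M_p=[p\in w_x\cap\dots\cap w_y],\quad M_\pi=[x=y],\quad M_{\neg\alpha}=1-M_\alpha,\quad M_{\alpha\wedge\beta}=M_\alpha M_\beta. \tag{1}
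$$

Three of the selectors are described by

$$
\begin{aligned}
M_\psi&=M_\alpha\cdot\Big(1-\sum_z[x\le z<y]\,M_\psi(x,z)\Big)&&\text{for }\psi=\mathrm{min}_B\,\alpha,\\
M_\psi&=M_\alpha\cdot\Big(1-\sum_z[x<z\le y]\,M_\psi(z,y)\Big)&&\text{for }\psi=\mathrm{min}_E\,\alpha,\\
M_\psi&=M_\alpha\cdot\Big(1-\sum_z[z<x]\,M_\psi(z,y)\Big)&&\text{for }\psi=\mathrm{max}_E\,\alpha.
\end{aligned}\tag{2}
$$

The fourth is described together with $\langle\bar B\rangle$:

$$
M_{\mathrm{max}_B\alpha}=M_\alpha\cdot(1-M_{\langle\bar B\rangle\alpha}),\qquad
M_{\langle\bar B\rangle\alpha}=I_\alpha(x)+\sum_z[z>y]\,M_{\mathrm{max}_B\alpha}(x,z). \tag{3}
$$

The term $I_\alpha(x)$ is $0$ until Step 4.

For a chop formula $\psi$, we use the abbreviation

$$
W_\psi(x,y,z)=
\begin{cases}
[x\le z\le y]\,M_\alpha(x,z)\,M_\beta(z,y)&\text{if }\psi=\alpha\,\mathsf C\,\beta,\\
[z\le x]\,M_\alpha(z,x)\,M_\beta(z,y)&\text{if }\psi=\alpha\,\mathsf D\,\beta,\\
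[y\le z]\,M_\alpha(y,z)\,M_\beta(x,z)&\text{if }\psi=\alpha\,\mathsf T\,\beta,\\
[x<z\le y]\,M_\alpha(x,z)\,M_\psi(z,y)&\text{if }\psi=\alpha^*.
\end{cases}
$$

The equations for $\psi$ are

$$
K_\psi=
\begin{cases}
\sum_zW_\psi(x,y,z)&\text{for }\mathsf C,\mathsf D,\mathsf T,\\[2pt]
[x=y]+\sum_z[x<z\le y]\,M_\alpha(x,z)\,K_\psi(z,y)&\text{for }\psi=\alpha^*,
\end{cases}
\qquad M_\psi=g(K_\psi). \tag{4}
$$

The bound on its ambiguity is enforced by

$$
[z_0<\dots<z_k]\prod_{i=0}^kW_\psi(x,y,z_i)=0\quad\text{for all }z_0,\dots,z_k, \tag{5}
$$

$$
\prod_{i=0}^k(K_\psi-i)=0. \tag{6}
$$

Finally, satisfaction of $\varphi$ is expressed by

$$
[x=0\text{ and }y=N]\,(1-M_\varphi)=0. \tag{7}
$$

No equation depends on an entry below the diagonal.

**Lemma 4.** *If $\mathrm{amb}(\varphi,w)\le k$, then the intended values satisfy (1)–(6). Conversely, if (1)–(6) have a solution, then $\mathrm{amb}(\varphi,w)\le k$, and the solution agrees with the intended values for $x\le y$.*

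*Proof.* The first claim follows from the semantics. In (2) and (3), each sum has at most one non-zero term. In (5) for $\alpha^*$, distinct points $z$ with $W_\psi(x,y,z)=1$ are second points of distinct witnesses.

For the converse, we use induction on $\psi$, treating $\mathrm{max}_B\,\alpha$ and $\langle\bar B\rangle\alpha$ together. Assume that the operands of $\psi$ have their intended values. Equations (1) are explicit definitions. Equations (2) and (3) are recursions along a row or a column, so the intended values are their only solution.

For $\mathsf C$, $\mathsf D$, and $\mathsf T$, the term $W_\psi(x,y,z)$ is the truth value of "$z$ is a witness on $[x,y]$". By (5) there are at most $k$ witnesses, and (4) then gives the intended values.

Let $\psi=\alpha^*$, and let $f(x,y)\in\mathbb N$ be the number of its witnesses on $[x,y]$. Over the integers, $f$ satisfies the recursion in (4), so $K_\psi\equiv f\pmod q$. We prove $f(x,y)\le k$ by induction on $y-x$. We have $f(x,x)=1$.

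For $x<z\le y$, the induction hypothesis gives $f(z,y)\le k$, so $M_\psi(z,y)=g(K_\psi(z,y))$ has its intended value. By (5), the integer sum $f(x,y)=\sum_{x<z\le y}M_\alpha(x,z)f(z,y)$ has at most $k$ non-zero terms. Thus $f(x,y)\le k^2<q$. By (6), the residue of $f(x,y)$ lies in $\{0,\dots,k\}$, and so $f(x,y)\le k$. ∎

**Step 2:** A layered representation of matrices of small cut rank.

Let $X$ be a finite set of variables. A *layer* of dimension $m$ over $X$ is a family $A=(A(\sigma))_{\sigma\subseteq X}$ of $m\times m$ matrices over $F$. A *program* consists of a row vector $u$, layers $A_0,\dots,A_N$, and a column vector $v$. It *computes* the function that maps an assignment $a:X\to\{0,\dots,N\}$ to

$$
u\,A_0(a^{-1}(0))\cdots A_N(a^{-1}(N))\,v .
$$

Unlike the transitions of an automaton, the layers may vary arbitrarily from point to point. The next lemma is the usual representation of a quasiseparable matrix [5], in the form that we need.

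**Lemma 5.** *Let $M$ be a finite or infinite upper triangular matrix with $\rho(M)\le r$. There are layers $A_0,A_1,\dots$ of dimension $r+2$ over $\{x,y\}$ such that, for every point $N$, the program with layers $A_0,\dots,A_N$, $u=(1,0,\dots,0)$, and $v=(0,\dots,0,1)^{\top}$ computes $M(x,y)$ for all $x,y\le N$.*

*Proof.* Let $R_c$ be the row space of $M^{(c)}$. It consists of vectors indexed by the points after $c$. Let $R_{-1}=\{0\}$. For $f\in R_{c-1}$, let $\mathrm{hd}(f)$ be its entry at $c$, and $\mathrm{tl}(f)$ its restriction to the points after $c$. Then $\mathrm{tl}(f)\in R_c$.

Choose linear maps $\mathrm{enc}_c:R_c\to F^r$ and $\mathrm{dec}_c:F^r\to R_c$ such that $\mathrm{dec}_c\circ\mathrm{enc}_c$ is the identity. Let $f_c\in R_c$ be row $c$ of $M^{(c)}$. The matrices of layer $c$ act on a row vector $(\lambda,\xi,\mu)\in F\times F^r\times F$ as follows:

$$
\begin{aligned}
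A_c(\emptyset)&:\ (\lambda,\xi,\mu)\mapsto\big(\lambda,\ \mathrm{enc}_c(\mathrm{tl}(\mathrm{dec}_{c-1}\xi)),\ \mu\big),\\
A_c(\{x\})&:\ (\lambda,\xi,\mu)\mapsto\big(0,\ \lambda\,\mathrm{enc}_c(f_c),\ 0\big),\\
A_c(\{y\})&:\ (\lambda,\xi,\mu)\mapsto\big(0,\ 0,\ \mathrm{hd}(\mathrm{dec}_{c-1}\xi)\big),\\
A_c(\{x,y\})&:\ (\lambda,\xi,\mu)\mapsto\big(0,\ 0,\ \lambda\,M(c,c)\big).
\end{aligned}
$$

If $x\le c<y$, then after layer $c$ the middle component encodes row $x$ of $M^{(c)}$. Layer $y$ moves $M(x,y)$ to the last component, where it stays. If $x=y$, the output is $M(x,x)$. If $y<x$, layer $y$ maps $(1,0,0)$ to zero. ∎

**Step 3:** Checking the equations one layer at a time.

A *test* is a bracket $[\theta]$ whose condition is recognized by a given deterministic automaton reading the pairs $(w_i,a^{-1}(i))$ for $i=0,\dots,N$. The bracket $[z_0<\dots<z_k]$ is a test with $O(k)$ states. All the other brackets in (1)–(7) are tests with $O(1)$ states. *Terms* are built from constants, tests, and entries of unknowns by addition, multiplication, and summation over a variable.

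**Lemma 6.** *Suppose that each unknown is computed by a program of dimension $r+2$ with the vectors of Lemma 5. Then each term is computed by a program whose vectors depend only on the term, and whose $i$-th layer is computable from $w_i$ and the $i$-th layers of the unknowns. The dimension is $1$ for a constant, $r+2$ for an entry, and the number of states for a test. Dimensions add under addition, multiply under multiplication, and double under summation.*

*Proof.* Constants are immediate. For a test, take the transition matrices of its automaton. For an entry, rename the two variables of the given program and ignore the other variables. For addition and multiplication, take direct sums and Kronecker products, respectively.

For $\sum_z t$, let $u,(A_i),v$ be a program for $t$ over $X\cup\{z\}$. For $\sigma\subseteq X$, put

$$
A'_i(\sigma)=\begin{pmatrix}A_i(\sigma)&A_i(\sigma\cup\{z\})\\0&A_i(\sigma)\end{pmatrix},\qquad u'=(u\ \ 0),\qquad v'=\begin{pmatrix}0\\v\end{pmatrix}.
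$$

The upper right block of $A'_0(\sigma_0)\cdots A'_N(\sigma_N)$ is the sum of the products obtained by placing $z$ at each point in turn. ∎

Moving everything to one side and multiplying by $[x\le y]$, each of (1)–(7) says that a term vanishes under all assignments. There are $O(|\varphi|)$ such terms. Each has at most $k+3$ free variables and, by Lemma 6, a program of dimension $r^{O(k)}$.

We test a program for vanishing as in [14]. For $Y\subseteq X$, let $S_i(Y)$ be the span of the vectors $uA_0(\sigma_0)\cdots A_i(\sigma_i)$, where $\sigma_0,\dots,\sigma_i$ are pairwise disjoint with union $Y$. Initially, $S_{-1}(\emptyset)$ is spanned by $u$, and the other spaces are zero. Then

$$
S_i(Y)=\sum_{\sigma\subseteq Y}S_{i-1}(Y\setminus\sigma)\,A_i(\sigma). \tag{8}
$$

By linearity, the program computes the zero function iff $\xi v=0$ for all $\xi\in S_N(X)$.

The procedure for finite models is now as follows. At step $i=0,1,\dots$, it guesses $w_i$ and one layer of dimension $r+2$ for each unknown. It computes the $i$-th layer of every term, updates bases of the spaces $S_i(Y)$ by (8), and discards the layers. After any step it may stop, and it accepts if all the terms pass the vanishing test.

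If the procedure accepts, the guessed layers define matrices that solve (1)–(7). By Lemma 4, the guessed word $w$ satisfies $\varphi$ and $\mathrm{amb}(\varphi,w)\le k$. Conversely, given such a word, the intended values solve (1)–(7) and have cut rank at most $r$. Lemma 5 then provides guesses that lead to acceptance.

The procedure stores $O(|\varphi|\,2^k)$ matrices of dimension $r^{O(k)}$, so it runs in space $r^{O(k)}$. By Savitch's theorem, a bound of the same form holds deterministically. A shortest accepting run repeats no configuration, which gives the bound on the length of a model.

**Step 4:** Infinite models.

Let $w$ be infinite. We evaluate a term *at horizon $N$* by letting all its variables, free or summed, range over $\{0,\dots,N\}$. An equation holds *eventually* if, for each assignment of its free variables, it holds at all sufficiently large horizons.

A formula $\alpha$ may now hold on infinitely many intervals that begin at $x$. The term $I_\alpha(x)$ in (3) must be $1$ in exactly this case. The next lemma provides a certificate for it.

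**Lemma 7.** *Let $M$ be an upper triangular $0/1$ matrix over $F$, indexed by $\mathbb N$, with $\rho(M)\le r$. There are labellings $J,L:\mathbb N\to\{0,\dots,r\}$ such that:*

*(a) if $J(x)=0$, then $M(x,N)=0$ for all large $N$;*

*(b) if $J(x)\ne0$, then $M(x,N)=1$ for all large $N$ with $L(N)=J(x)$;*

*(c) $L$ takes every non-zero value of $J$ infinitely often.*

*For any labellings with these properties, $J(x)\ne0$ iff row $x$ has infinite support.*

*Proof.* The last statement is immediate. Consider the rows of $M$ modulo the sequences that are eventually zero. Any finitely many rows have tails in a common block, so the rows span a space of dimension $s\le r$ in this quotient. Let $f_1,\dots,f_s$ represent a basis, and put $f(y)=(f_1(y),\dots,f_s(y))\in F^s$.

Since $F^s$ is finite, from some point on $f$ takes only values that it takes infinitely often. These values span $F^s$, for otherwise a non-trivial combination of the $f_i$ would be eventually zero. Choose a basis $v_1,\dots,v_s$ among them. Put $L(y)=j$ if $f(y)=v_j$, and $L(y)=0$ if there is no such $j$.

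Row $x$ eventually coincides with $y\mapsto\lambda(f(y))$ for some linear form $\lambda$. If $\lambda=0$, put $J(x)=0$. Otherwise, put $J(x)=j$ for some $j$ with $\lambda(v_j)\ne0$. Properties (a)–(c) follow, since every non-zero entry of $M$ is $1$. ∎

For each $\langle\bar B\rangle\alpha\in\mathrm{Cl}(\varphi)$, we guess labellings $J_\alpha,L_\alpha$ together with $w$, and allow tests to read them. We require (c), put $I_\alpha(x)=[J_\alpha(x)\ne0]$, and add the equations

$$
[J_\alpha(x)=0]\,M_\alpha(x,N)=0,\qquad[J_\alpha(x)=L_\alpha(N)\ne0]\,(1-M_\alpha(x,N))=0. \tag{9}
$$

Here $M_\alpha(x,N)$ abbreviates $\sum_z[z=N]\,M_\alpha(x,z)$, and the new tests have $O(r)$ states. In (7), we replace $y=N$ with $y=0$.

We claim that this system can be satisfied eventually iff $w$ satisfies $\varphi$ and $\mathrm{amb}(\varphi,w)\le k$. From right to left, take the intended values and the labellings of Lemma 7. From left to right, the induction in Lemma 4 changes in only two cases, since all the other sums are bounded by $y$.

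- For $\mathsf T$, equation (5) again gives at most $k$ witnesses. At all large horizons, the sum in (4) is then their number.
- For $\mathrm{max}_B\,\alpha$ and $\langle\bar B\rangle\alpha$, equations (9) and condition (c) make $I_\alpha$ correct. By (3), the partial sums along each row of the unknown $M_{\mathrm{max}_B\alpha}$ stabilize, so each row is eventually zero. The intended rows are also eventually zero, and they satisfy the same recursion. Downward induction on $y$ shows that the two coincide.

It remains to check eventual satisfaction in bounded space. We guess an infinite set of *breakpoints* $N_0<N_1<\cdots$, which tests may also read. We multiply each term by the test "at least two breakpoints, not exceeding the horizon, come after all the assigned points". This test has $O(1)$ states. We then require that:

1. all the resulting terms vanish at every horizon;
2. on $(N_i,N_{i+1}]$, each $L_\alpha$ takes every non-zero value that $J_\alpha$ takes on $[0,N_i]$.

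These requirements imply eventual satisfaction and (c). Conversely, suppose that eventual satisfaction and (c) hold. Only finitely many assignments have all their values below $N_i$. We can therefore choose $N_{i+1}$ so large that requirement 2 holds and all the equations hold for these assignments at every horizon $N\ge N_{i+1}$. Requirement 1 follows.

The layers and vectors of Lemmas 5 and 6 do not depend on the horizon. The procedure of Step 3 can thus check requirement 1 by applying the vanishing test after every step. Requirement 2 takes $O(|\varphi|\,r)$ further bits.

We obtain a Büchi automaton that accepts when it declares infinitely many breakpoints. Its states have $r^{O(k)}$ bits, and its transitions can be generated in space $r^{O(k)}$. Its non-emptiness is decidable in space $r^{O(k)}$ by guessing a reachable accepting cycle. This completes the proof of Theorem 5, and hence of Theorem 1. ∎

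The same procedure solves three related problems.

**Corollary 1.** *Let $r$ be as in Theorem 5.*

1. *Over finite models and over infinite models, whether $\varphi$ is $k$-ambiguous is decidable in space $r^{O(k)}$.*
2. *If $\varphi$ is $k$-ambiguous, whether all the finite (or all the infinite) traces of a finite Kripke structure satisfy $\varphi$ is decidable in space polynomial in $r^k$ and in the size of the structure.*
3. *If every chop operator is read as "the number of witnesses is odd", then satisfiability of arbitrary formulas over finite models is EXPSPACE-complete.*

*Proof.* 1. The formula $\varphi$ is not $k$-ambiguous iff, in some model, some chop subformula $\psi$ has $k+1$ witnesses on one interval while its operands have ambiguity at most $k$. Guess $\psi$, and run the procedure on the equations for its operands, omitting (7). Guess the interval and $k+1$ distinct witnesses as additional labels. In the infinite case, place these labels before the first breakpoint. That they describe $k+1$ distinct points, or $k+1$ distinct sequences with the right endpoints, can be checked with $O(k^2)$ bits.

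For $\mathsf C,\mathsf D,\mathsf T$, add an equation saying that $W_\psi(x,y,z)=1$ on the marked interval and the marked points. For $\alpha^*$, add, for each marked sequence, an equation saying that $M_\alpha(x,y)=1$ whenever $x,y$ are consecutive in it.

2. The formula $\neg\varphi$ is also $k$-ambiguous. Run the procedure on it, guessing the word along a path of the structure.

3. Take $k=1$ and $q=2$. Under the parity reading, $M_\psi=K_\psi=g(K_\psi)$ whatever the number of witnesses. The proof of Theorem 4 therefore applies to every finite model, and (1)–(4) have the intended values as their only solution. Run the procedure without (5) and (6). Hardness follows from Theorem 3 with $h=0$, since the two readings agree on unambiguous formulas. ∎

## 6 Conclusions

Over finite linear orders and over $\mathbb N$, a bound on ambiguity makes homogeneous interval logic with chop elementary. Unambiguous chops and stars can be added to all of Allen's modalities without leaving EXPSPACE, the complexity that [2] established for $\mathsf{ABD}_{hom}$. Allowing a second chop point raises the complexity to 2EXPSPACE, where it stays up to exponentially many chop points. From there on, each further exponential in the ambiguity costs exactly one exponential in space.

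Theorem 4 explains these thresholds. Selecting a match does not increase the cut rank, negation adds at most one, and counting witnesses adds the ranks of the operands. Ranks are multiplied only by conjunction and by the polynomial that turns a number of witnesses into a truth value. The degree of this polynomial is the ambiguity bound.

Our results concern linear models. We make no claim about the state-based model checking of [9], where modalities range over the branches of a Kripke structure. Dense orders are a natural next case. The rank arguments of Section 4 make little use of discreteness, but the procedure of Section 5 moves from a point to its successor, and we leave open whether Theorem 1 holds over $\mathbb Q$ and $\mathbb R$.

## References

[1] L. Bozzelli, A. Molinari, A. Montanari, A. Peron, P. Sala. Which fragments of the interval temporal logic HS are tractable in model checking? *Theoretical Computer Science* 764, 2019.

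[2] L. Bozzelli, A. Montanari, A. Peron, P. Sala. Adding the relation Meets to the temporal logic of prefixes and infixes makes it EXPSPACE-complete. *GandALF*, 2021. arXiv:2109.08320. Extended version: arXiv:2202.07881.

[3] L. Bozzelli, A. Montanari, A. Peron, P. Sala. Pspace-completeness of the temporal logic of sub-intervals and suffixes. *TIME*, 2021.

[4] D. Della Monica, A. Montanari, G. Puppis, P. Sala. The logic of prefixes and suffixes is elementary under homogeneity. *LICS*, 2023. arXiv:2304.11483.

[5] Y. Eidelman, I. Gohberg. On a new class of structured matrices. *Integral Equations and Operator Theory* 34, 1999.

[6] P. van Emde Boas. The convenience of tilings. In *Complexity, Logic, and Recursion Theory*, Marcel Dekker, 1997.

[7] J. Y. Halpern, Y. Shoham. A propositional modal logic of time intervals. *Journal of the ACM* 38, 1991.

[8] K. Lodaya, P. K. Pandya, S. S. Shah. Marking the chops: an unambiguous temporal logic. *IFIP TCS*, 2008.

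[9] A. Molinari, A. Montanari, A. Murano, G. Perelli, A. Peron. Checking interval properties of computations. *Acta Informatica* 53, 2016.

[10] B. Moszkowski. *Reasoning about Digital Circuits*. PhD thesis, Stanford University, 1983.

[11] N. Nisan. Lower bounds for non-commutative computation. *STOC*, 1991.

[12] P. K. Pandya, S. S. Shah. Deterministic logics for UL. arXiv:1401.2714.

[13] C. Pernet, A. Storjohann. Time and space efficient generators for quasiseparable matrices. *Journal of Symbolic Computation* 85, 2018. arXiv:1701.00396.

[14] R. Raz, A. Shpilka. Deterministic polynomial identity testing in non-commutative models. *Computational Complexity* 14, 2005.

[15] S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016.

[16] M. P. Schützenberger. On the definition of a family of automata. *Information and Control* 4, 1961.

[17] R. E. Stearns, H. B. Hunt III. On the equivalence and containment problems for unambiguous regular expressions, regular grammars and finite automata. *SIAM Journal on Computing* 14, 1985.

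[18] L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.

[19] Y. Venema. A modal logic for chopping intervals. *Journal of Logic and Computation* 1, 1991.
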